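\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{The Glizer--Kelis Theorem on Singular Infinite Horizon Quadratic Control with Known Disturbances:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite horizon linear-quadratic problem is studied in which the dynamics contains a known disturbance, and some of the control coordinates cost nothing. The input matrix has full column rank. The state weight is positive semi-definite, and it is positive definite in the directions driven by the cost-free coordinates. An associated reduced system is stabilizable and detectable. Under these assumptions, and for an exponentially decaying disturbance, Glizer and Kelis computed the infimum of the cost and constructed two minimizing sequences of state-feedback controls. Their proof rests on singular perturbation analysis of a cheap control problem. Here the same result, for the same two sequences, is derived from one completion of squares and one energy estimate. No regularized problem and no asymptotic expansion is used, and the disturbance need only be square integrable. A tracking example is solved explicitly.
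\end{abstract}

\section{Introduction}

The subject of this paper is a linear time-invariant system, driven by a control and by a disturbance given in advance. Its performance is measured by a quadratic integral over the half-line, in which the weight of the control is a singular matrix. Such a problem usually has no minimizer among ordinary functions. One therefore asks for the infimum of the cost, and for feedback controls whose costs approach it.

Three lines of earlier work bear on this question. The first is regularization: the cost-free coordinates are given a weight $\varepsilon^2$, and the resulting cheap control problem is analyzed as $\varepsilon\to0$. In this way Glizer and Kelis \cite[Lemma 18, Theorems 20 and 21]{GK} answered the question under rank, definiteness, stabilizability and detectability assumptions, recalled in Section 2. They showed that the infimum is the optimal value of a regular problem of lower dimension, and that two explicit families of high-gain feedbacks are admissible and minimizing. This line is continued in \cite{GK18,GK22}. The second line is reduction: state coordinates which can be moved at no cost are regarded as new controls. It goes back to Kelley \cite{Kelley} and Goh \cite{Goh}. For linear-quadratic problems without a disturbance, see \cite{MM}, \cite[Section 4]{GS} and especially Willems, Kitap\c{c}i and Silverman \cite{WKS}. The optimal controls obtained by reduction are, in general, distributions. The third line is the theory of high-gain feedback, which Young, Kokotovi\'c and Utkin \cite{YKU} connected with singular perturbations and cheap control.

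The proof in \cite{GK} is the only one known to us that covers the disturbance and the two specific feedback families. It constructs and justifies asymptotic solutions of a perturbed Riccati equation, of two terminal-value problems, and of the closed-loop system. For this purpose it invokes the perturbation theory of Riccati equations, blockwise estimates of a singularly perturbed fundamental matrix, and the boundary function method.

In the present paper all of these steps are removed. We follow a single quantity: the deviation $e$ from the optimal feedback law of the reduced problem. Completing a square shows that every admissible control has the cost
\[
J=\bar J^*+\int_0^{\infty}e^T\Theta e\,dt,\qquad \Theta>0,
\]
where $\bar J^*$ is the optimal value of the reduced problem. An energy estimate shows that the feedbacks of \cite{GK} give $\int_0^\infty|e|^2dt=O(\varepsilon)$, and the same estimate proves their admissibility. Apart from elementary facts on linear differential equations and integral inequalities, we quote only the solvability of the regular algebraic Riccati equation, which is needed already to state the result.

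The individual devices are classical. The reduction is the one credited above. Completion of squares is used as in Willems \cite{W71}, and is an instance of Krotov's sufficient conditions \cite{Krotov}. The terms which account for the disturbance come from the regular theory \cite{Sal}. The estimate is closed by the truncation argument of the small-gain theorem \cite{Zames}; a related use of quadratic Lyapunov functions for two-time-scale systems is found in \cite{SK}. Our contribution is the short proof of the Glizer--Kelis theorem that results from combining them.

Section 2 sets up the problem. Section 3 establishes the formula for the cost. The main results are derived in Section 4 and applied to an example in Section 5. Section 6 collects some concluding remarks. The energy estimate is proved in the Appendix.

\section{Problem Statement}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2=L^2(0,\infty)$, and $\|\cdot\|_\tau$ for the norm of $L^2(0,\tau)$. Matrix blocks of dimension zero are to be omitted.

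\subsection{Initial problem and assumptions}

The system and the cost functional are
\begin{gather}
\dot Z=\mathcal AZ+\mathcal BU+\mathcal F(t),\qquad t\ge0,\qquad Z(0)=Z_0,\label{init-eq}\\
\mathcal J(U)=\int_0^\infty\big(Z^T\mathcal DZ+U^TGU\big)\,dt.\label{init-J}
\end{gather}
Here $Z\in\mathbb R^n$, $U\in\mathbb R^r$, all matrices are constant, and
\[
G=\diag(\widetilde G,0),\qquad \widetilde G=\diag(g_1,\dots,g_q),\qquad 0\le q<r\le n.
\]
Write $\mathcal B=(\mathcal B_1,\mathcal B_2)$, where $\mathcal B_1$ has $q$ columns. We assume:

\medskip
\textbf{(A1)} $\mathcal B$ has rank $r$;

\textbf{(A2)} $\mathcal D=\mathcal D^T\ge0$;

\textbf{(A3)} $g_1,\dots,g_q>0$;

\textbf{(A4)} $\mathcal F\in L^2$;

\textbf{(A5)} $\mathcal B_2^T\mathcal D\mathcal B_2$ is nonsingular.

\begin{definition}\label{adm}
A state feedback $U(Z,t)$ is \emph{admissible} if it is measurable in $t$ and locally Lipschitz in $Z$ uniformly in $t$, the closed-loop problem (\ref{init-eq}) has a unique locally absolutely continuous solution $Z(t)$ on $[0,\infty)$, and both $Z(t)$ and $U(Z(t),t)$ belong to $L^2$. A sequence of admissible feedbacks is \emph{minimizing} if its costs converge to the infimum of the cost over all admissible feedbacks.
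\end{definition}

The same terminology is used for the other control problems below.

\subsection{Transformation of the problem}

We use the coordinates of \cite{GK}. Choose $\mathcal B_c$ so that $(\mathcal B_c,\mathcal B)$ is square and nonsingular, and put
\begin{gather*}
\widetilde{\mathcal B}_c=(\mathcal B_c,\mathcal B_1),\qquad
D_2=\mathcal B_2^T\mathcal D\mathcal B_2,\qquad
\mathcal H=D_2^{-1}\mathcal B_2^T\mathcal D\widetilde{\mathcal B}_c,\\
\mathcal L=\widetilde{\mathcal B}_c-\mathcal B_2\mathcal H,\qquad
D_1=\mathcal L^T\mathcal D\mathcal L,\qquad
\mathcal T=(\mathcal L,\mathcal B_2),\\
\widetilde B=\begin{pmatrix}0_{(n-r)\times q}\\ I_q\end{pmatrix},\qquad
B=\begin{pmatrix}\widetilde B&0\\ \mathcal H\widetilde B&I_{r-q}\end{pmatrix}.
\end{gather*}
By (A2) and (A5), $D_1\ge0$ and $D_2>0$.

\begin{lemma}\label{transf}
Under (A1), (A2) and (A5), the matrix $\mathcal T$ is nonsingular, $\mathcal T^T\mathcal D\mathcal T=\diag(D_1,D_2)$, and $\mathcal B=\mathcal TB$.
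\end{lemma}

\begin{proof}
The matrix $\mathcal T$ arises from $(\mathcal B_c,\mathcal B)$ by elementary column operations. The definition of $\mathcal H$ gives $\mathcal B_2^T\mathcal D\mathcal L=0$. Finally, $\mathcal B_1=\widetilde{\mathcal B}_c\widetilde B=\mathcal L\widetilde B+\mathcal B_2\mathcal H\widetilde B$.
\end{proof}

\medskip
Set $z=\mathcal T^{-1}Z=\col(x,y)$, $u=U=\col(u_1,u_2)$ and $f=\mathcal T^{-1}\mathcal F=\col(f_1,f_2)$, each lower block having dimension $r-q$. Let $A_1,\dots,A_4$ be the corresponding blocks of $\mathcal T^{-1}\mathcal A\mathcal T$, and let $z_0=\mathcal T^{-1}Z_0=\col(x_0,y_0)$. The problem becomes
\begin{align}
\dot x&=A_1x+A_2y+\widetilde Bu_1+f_1, & x(0)&=x_0,\label{x}\\
\dot y&=A_3x+A_4y+\mathcal H\widetilde Bu_1+u_2+f_2, & y(0)&=y_0,\label{y}
\end{align}
\begin{equation}\label{J}
J(u)=\int_0^\infty\big(x^TD_1x+y^TD_2y+u_1^T\widetilde Gu_1\big)\,dt.
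\end{equation}
As in \cite{GK}, we refer to (\ref{x})--(\ref{J}) as the Original Optimal Control Problem (OOCP), and denote its infimum by $J^*$. The rule $u(z,t)=U(\mathcal Tz,t)$ is a cost-preserving bijection between the admissible feedbacks of the two problems. Hence it is enough to treat the OOCP.

Put
\[
\bar B=(\widetilde B,A_2),\qquad \Theta=\diag(\widetilde G,D_2)>0,\qquad S_0=\bar B\Theta^{-1}\bar B^T,
\]
and factor $D_1=F_1^TF_1$. The last two assumptions are:

\medskip
\textbf{(A6)} $(A_1,\bar B)$ is stabilizable;

\textbf{(A7)} $(A_1,F_1)$ is detectable.

\begin{remark}
The assumptions (A1)--(A7) are those of \cite{GK}, except that (A4) replaces the stronger requirement $|\mathcal F(t)|\le a\exp(-\gamma t)$ with $\gamma>0$.
\end{remark}

\subsection{Objectives of the paper}

Under (A1)--(A7), we are going to prove that:\newline
(I) the two feedback families of \cite{GK} are admissible for small $\varepsilon$;\newline
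(II) $J^*$ equals the explicitly given optimal value of a reduced problem;\newline
(III) both families yield minimizing sequences.

Throughout, $c$ denotes positive constants which depend only on the coefficient matrices of the OOCP, and
\[
\delta=|z_0|+\|f\|.
\]

\section{Representation of the Cost Functional}

\subsection{Reduced optimal control problem}

With $\bar u=\col(u_1,y)$, the equation (\ref{x}) and the functional (\ref{J}) read
\begin{gather}
\dot x=A_1x+\bar B\bar u+f_1,\qquad x(0)=x_0,\label{red-eq}\\
\bar J(\bar u)=\int_0^\infty\big(x^TD_1x+\bar u^T\Theta\bar u\big)\,dt.\label{red-J}
\end{gather}
When $\bar u$ is regarded as a free control, this is the Reduced Optimal Control Problem (ROCP).

We quote the following standard fact \cite{Kucera}. If $\Theta>0$ and (A6), (A7) hold, then the equation
\begin{equation}\label{ric}
PA_1+A_1^TP-PS_0P+D_1=0
\end{equation}
has exactly one symmetric solution $P\ge0$, and $\mathcal A_0=A_1-S_0P$ is a Hurwitz matrix.

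Thus $\exp(\mathcal A_0t)$ decays exponentially. By variation of constants and Young's inequality $\|K*v\|_{L^2}\le\|K\|_{L^1}\|v\|_{L^2}$,
\begin{equation}\label{young}
\dot x=\mathcal A_0x+v\quad\Longrightarrow\quad
\|x\|_\tau\le c\big(|x(0)|+\|v\|_\tau\big)\quad\text{for all }\tau>0.
\end{equation}
Define
\begin{equation}\label{hs}
\begin{aligned}
h(t)&=\int_t^\infty\exp\big(\mathcal A_0^T(\sigma-t)\big)Pf_1(\sigma)\,d\sigma,\\
s(t)&=\int_t^\infty\big(2h^Tf_1-h^TS_0h\big)\,d\sigma.
\end{aligned}
\end{equation}
The Cauchy--Schwarz inequality gives $\sup|h|\le c\|f\|$, and Young's inequality gives $\|h\|\le c\|f\|$. Hence $s$ is well defined and tends to zero at infinity. Both functions are locally absolutely continuous, and almost everywhere
\begin{equation}\label{hs-eq}
\dot h=-A_1^Th+PS_0h-Pf_1,\qquad \dot s=-2h^Tf_1+h^TS_0h.
\end{equation}
In particular,
\begin{equation}\label{h-bound}
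\sup|h|+\|h\|+\|\dot h\|\le c\delta.
\end{equation}
The objects $P,h,s$ are denoted by $P_{10}^*,h_{10},s_0$ in \cite{GK}. Finally, let
\begin{gather}
\bar J^*=x_0^TPx_0+2h^T(0)x_0+s(0),\label{Jbar}\\
\bar u^*(x,t)=-\Theta^{-1}\bar B^T\big(Px+h(t)\big).\label{ubar}
\end{gather}

\subsection{Completion of squares}

For a solution of (\ref{red-eq}), introduce the deviation
\[
e=\bar u-\bar u^*(x,t).
\]
In terms of it, (\ref{red-eq}) takes the form
\begin{equation}\label{x-e}
\dot x=\mathcal A_0x+\bar Be-S_0h+f_1.
\end{equation}

\begin{lemma}\label{square}
Suppose that (A1)--(A7) hold. If $x,\bar u\in L^2$ satisfy (\ref{red-eq}), then
\begin{equation}\label{id-red}
\bar J(\bar u)=\bar J^*+\int_0^\infty e^T\Theta e\,dt.
\end{equation}
The feedback $\bar u^*$ is optimal in the ROCP, and the optimal value is $\bar J^*$.
\end{lemma}

\begin{proof}
Put $p=Px+h$ and $V=x^TPx+2h^Tx+s$. By (\ref{red-eq}), (\ref{hs-eq}) and then (\ref{ric}),
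\begin{align*}
\dot V&=2p^T(A_1x+\bar B\bar u+f_1)+2x^T\dot h+\dot s\\
&=2p^T\bar B\bar u+2x^TPA_1x+2x^TPS_0h+h^TS_0h\\
&=2p^T\bar B\bar u+p^TS_0p-x^TD_1x.
\end{align*}
Since $e=\bar u+\Theta^{-1}\bar B^Tp$, this says that
\[
x^TD_1x+\bar u^T\Theta\bar u=e^T\Theta e-\dot V.
\]
As $x\in L^2$, there are $\tau_k\to\infty$ with $x(\tau_k)\to0$, and therefore $V(\tau_k)\to0$. Also $V(0)=\bar J^*$. Integrating over $[0,\tau_k]$ and passing to the limit, we obtain (\ref{id-red}). The affine feedback $\bar u^*$ gives $e=0$, and it is admissible by (\ref{x-e}), (\ref{young}) and (\ref{h-bound}). This proves the last assertion.
\end{proof}

\medskip
Every admissible control $u$ of the OOCP produces a pair $x$, $\bar u=\col(u_1,y)$ to which the lemma applies. Consequently,
\begin{equation}\label{id}
J(u)=\bar J^*+\int_0^\infty e^T\Theta e\,dt,
\end{equation}
where $e=\col(e_1,e_2)$ has the blocks
\begin{equation}\label{e12}
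e_1=u_1+\widetilde G^{-1}\widetilde B^T(Px+h),\qquad
e_2=y+D_2^{-1}A_2^T(Px+h).
\end{equation}

\section{Main Results}

Let $R=D_2^{1/2}>0$ and $P_2=PA_2R^{-1}$. For $\varepsilon>0$, the first feedback of \cite[(99)]{GK} is
\[
u_{\varepsilon,1}(z,t)=-\begin{pmatrix}\widetilde G&0\\0&\varepsilon^2I\end{pmatrix}^{-1}B^T
\left[\begin{pmatrix}P&\varepsilon P_2\\ \varepsilon P_2^T&\varepsilon R\end{pmatrix}z
+\begin{pmatrix}h(t)\\ \varepsilon R^{-1}A_2^Th(t)\end{pmatrix}\right].
\]
The second one, $u_{\varepsilon,2}$, has the same lower block, while its upper block is the pointwise limit of the upper block of $u_{\varepsilon,1}$ as $\varepsilon\to0$; see \cite[(103)]{GK}.

The vector in square brackets equals $\col(Px+h+\varepsilon P_2y,\ \varepsilon Re_2)$. Multiplying out, we find that for $i=1,2$ the law $u=u_{\varepsilon,i}(z,t)$ is equivalent to
\begin{equation}\label{law}
e_1=-(2-i)\,\varepsilon\,\widetilde G^{-1}\widetilde B^T\big(P_2y+\mathcal H^TRe_2\big),\qquad
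u_2=-\frac1\varepsilon Re_2.
\end{equation}
So the regular coordinates of the control make $e_1$ small directly, and the singular ones damp $e_2$.

\begin{lemma}\label{energy}
Suppose that (A1)--(A7) hold. There is $\hat\varepsilon>0$, independent of $z_0$ and $f$, such that for $0<\varepsilon\le\hat\varepsilon$ and $i=1,2$ the feedback $u_{\varepsilon,i}$ is admissible in the OOCP, and along its trajectory
\[
\|e\|^2\le c\,\varepsilon\delta^2.
\]
\end{lemma}

This lemma is proved in the Appendix. We can now obtain the theorem of Glizer and Kelis \cite[Theorems 20 and 21]{GK}.

\begin{theorem}\label{main}
Suppose that (A1)--(A7) hold. Then:

(a) the infimum in the OOCP is finite and equals the optimal value of the ROCP,
\[
J^*=\bar J^*=x_0^TPx_0+2h^T(0)x_0+s(0);
\]

(b) for every sequence $\varepsilon_k\in(0,\hat\varepsilon]$ tending to zero, both $\{u_{\varepsilon_k,1}\}$ and $\{u_{\varepsilon_k,2}\}$ are minimizing sequences in the OOCP.
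\end{theorem}

\begin{proof}
By (\ref{id}), every admissible control costs at least $\bar J^*$, which is the optimal value of the ROCP by Lemma \ref{square}. Together with Lemma \ref{energy}, the same formula gives
\begin{equation}\label{chain}
\bar J^*\le J^*\le J(u_{\varepsilon,i})\le\bar J^*+c\,\varepsilon\delta^2,\qquad 0<\varepsilon\le\hat\varepsilon,\quad i=1,2.
\end{equation}
Letting $\varepsilon\to0$ proves both assertions.
\end{proof}

\begin{remark}
The argument of \cite{GK} depends on an estimate of the optimal value of the regularized functional $J_\varepsilon(u)=J(u)+\varepsilon^2\|u_2\|^2$, which is Lemma 13 there. Here this estimate is a consequence. Indeed, (\ref{law}) gives $\varepsilon^2\|u_2\|^2=\|Re_2\|^2\le c\,\varepsilon\delta^2$ along $u_{\varepsilon,i}$, so that (\ref{chain}) implies $0\le\inf J_\varepsilon-\bar J^*\le c\,\varepsilon\delta^2$ for $0<\varepsilon\le\hat\varepsilon$.
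\end{remark}

\section{Example: Tracking by a Double Integrator}

Written in terms of the tracking errors, the example of \cite[Section 6]{GK} is
\begin{gather*}
\dot x=y+a_1\exp(-\gamma t),\qquad \dot y=u+a_2\exp(-\gamma t),\\
J(u)=\int_0^\infty(d_1x^2+d_2y^2)\,dt,
\end{gather*}
with scalar variables and $\gamma,d_1,d_2>0$. Here $q=0$, $A_1=0$, $\bar B=1$ and $\Theta=d_2$, so (A1)--(A7) hold and $S_0=1/d_2$. Put $\omega=\sqrt{d_1/d_2}$ and $b=a_1/(\gamma+\omega)$. Then (\ref{ric}) and (\ref{hs}) give
\[
P=\sqrt{d_1d_2},\quad \mathcal A_0=-\omega,\quad h(t)=Pb\exp(-\gamma t),\quad
s(0)=Pb^2\Big(1+\frac{\omega}{2\gamma}\Big).
\]
By Theorem \ref{main},
\[
J^*=\sqrt{d_1d_2}\,\Big[(x_0+b)^2+\frac{\omega b^2}{2\gamma}\Big].
\]
The two minimizing families coincide:
\[
u_\varepsilon=-\frac{\sqrt{d_2}}{\varepsilon}\,e,\qquad e=y+\omega\big(x+b\exp(-\gamma t)\big).
\]

\begin{remark}
These expressions differ from those in \cite[Section 6]{GK}, where $S_0=1+1/d_2$ is used. The general formula for $S_0$ in that paper also gives $1/d_2$, so the discrepancy concerns only the example.
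\end{remark}

\section{Concluding Remarks}

\textbf{CRI.} Under (A1)--(A7), the formula (\ref{id}) gives the exact excess cost of every admissible control. It replaces both the analysis of the cheap control problem and the evaluation of the cost along an approximate trajectory.\newline
\textbf{CRII.} Because of this formula, only the $L^2$ norm of the deviation has to be estimated. This is why no boundary layer needs to be constructed, and why a square integrable disturbance suffices. One estimate covers admissibility and convergence for both feedback families.\newline
\textbf{CRIII.} On the way to its main theorems, \cite{GK} also describes the solution of the perturbed Riccati equation and the pointwise behavior of the trajectories. These auxiliary results are neither used nor reproved here.

\section{Appendix: Proof of Lemma \ref{energy}}

Fix $i\in\{1,2\}$ and $0<\varepsilon\le1$. The feedback $u_{\varepsilon,i}$ is affine in $z$, with a constant gain and a free term continuous in $t$. Hence it has the regularity required in Definition \ref{adm}, and the closed-loop system has a unique locally absolutely continuous solution on $[0,\infty)$. Fix a finite $\tau>0$ and put
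\[
N=\delta+\|e\|_\tau<\infty.
\]
The constants $c$ below do not depend on $\varepsilon$ or $\tau$.

\subsection{Auxiliary estimates}

From (\ref{x-e}), (\ref{young}) and (\ref{h-bound}) we get $\|x\|_\tau\le cN$. Using (\ref{x-e}) once more, together with $\col(u_1,y)=e+\bar u^*(x,t)$, we obtain
\begin{equation}\label{all}
\|x\|_\tau+\|\dot x\|_\tau+\|y\|_\tau+\|u_1\|_\tau\le cN.
\end{equation}
Differentiation of $e_2$ in (\ref{e12}), with the help of (\ref{y}), gives $\dot e_2=u_2+w$, where
\[
w=A_3x+A_4y+\mathcal H\widetilde Bu_1+f_2+D_2^{-1}A_2^T(P\dot x+\dot h).
\]
By (\ref{all}), (\ref{h-bound}) and (\ref{e12}),
\begin{equation}\label{w}
\|w\|_\tau\le cN,\qquad |e_2(0)|\le c\delta\le cN.
\end{equation}
The form of the feedback has played no role in these estimates.

\subsection{Main part of the proof}

The first equality in (\ref{law}) and the bound (\ref{all}) yield $\|e_1\|_\tau\le c\,\varepsilon N$. The second equality in (\ref{law}) yields
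\[
\varepsilon\dot e_2+Re_2=\varepsilon w.
\]
Multiply this by $e_2^TR$ and integrate over $[0,\tau]$:
\[
\frac\varepsilon2e_2^T(\tau)Re_2(\tau)+\|Re_2\|_\tau^2
=\frac\varepsilon2e_2^T(0)Re_2(0)+\varepsilon\int_0^\tau e_2^TRw\,dt.
\]
By (\ref{w}) and the Cauchy--Schwarz inequality, the right-hand side is at most $c\,\varepsilon N^2$. Since $R>0$, it follows that $\|e_2\|_\tau^2\le c\,\varepsilon N^2$. Combining the bounds for $e_1$ and $e_2$, and using $\varepsilon\le1$, we arrive at
\[
\|e\|_\tau^2\le c_0\,\varepsilon\big(\delta^2+\|e\|_\tau^2\big),
\]
where $c_0>0$ depends only on the coefficient matrices.

Take $\hat\varepsilon=\min\{1,1/(2c_0)\}$. For $\varepsilon\le\hat\varepsilon$ the last term, which is finite, can be absorbed into the left-hand side. Thus
\[
\|e\|_\tau^2\le2c_0\,\varepsilon\delta^2\qquad\text{for every }\tau>0.
\]
Letting $\tau\to\infty$ gives the stated bound. Moreover, $N\le2\delta$ for every $\tau$, so (\ref{all}) shows that $x,y,u_1\in L^2$. Finally, $u_2=-Re_2/\varepsilon\in L^2$. Therefore $u_{\varepsilon,i}$ is admissible.\ \rule{0.5em}{0.5em}

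\end{document}
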